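# Why distinguishing is enough for generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training rests on the hope that a method for telling real data from fake can be turned into a method for generating data. We give polynomial-time reductions that do this for whole sequences. First, any algorithm that merely notices when samples from an unknown efficient source are not uniform noise can be turned into one that learns every such source in KL divergence. It follows that, for polynomial-size circuits, uniformity testing, supervised learning under samplable distributions, and distribution learning are equivalent. Second, for arbitrary data and any family $Q$ of autoregressive models, a weak distinguisher oracle yields one autoregressive model that matches the best log-loss in $Q$ and is within a factor 2 of the best total variation distance in $Q$, up to small additive errors. This factor is optimal. For circuits, the oracle can be built from noiseless next-token learning alone, and the factor 2 then holds against every generator, including those with hidden randomness. In this sense, ideal likelihood training and ideal adversarial training are the same computational problem.

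## 1 Introduction

Suppose that one is handed texts drawn from an unknown distribution $p$ and asked to write more of them. Maximum Likelihood Estimation (MLE) fits an autoregressive model that predicts each token from the earlier ones. A Generative Adversarial Network (GAN) [15] fits a map from random coins to texts, and improves it until a distinguisher cannot tell its outputs from the data.

Alvarez-Melis, Garg and Kalai [2] argued that these are two routes to the same goal, because a successful distinguisher can always be used to raise likelihood. For distinguishers that read whole texts, their reduction is efficient for one step but takes exponential time when iterated. Their polynomial-time algorithm uses next-token distinguishers, and it stops when a given oracle can no longer recognize generated next tokens.

Three questions remain before the two goals can be called equivalent. The oracle has to keep beating a model that grows at every step, so can something weaker suffice? When no model in the family fits the data, small next-token errors accumulate, so can whole texts be made as indistinguishable as an ideal GAN would make them? And can the argument reach generators with hidden randomness, which have no tractable likelihood? This paper answers all three.

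### 1.1 Distinguishing and generating: equally hard?

A *text* is a string $x\in\{0,1\}^N$, and a *prompt* is a string $c\in\{0,1\}^n$, where $n=0$ is allowed. We encode larger vocabularies in binary and pad so that $N$ is a power of two. The data are independent draws $(c,x)$ from $p$.

A *generator* of size $s$ is a Boolean circuit of that size which maps a prompt and at most $s$ fair coins to a text. An *autoregressive circuit* maps a prompt $c$ and a prefix $y$ to a dyadic rational, the probability that the next token is 1. We write $q(y\mid c)$ for the probability that the text begins with $y$.

A conditional model is identified with the joint distribution obtained by drawing the prompt from $p$. For any measure $q$, we write $q(f)$ for the integral of a function $f$ and $q(A)$ for the mass of a set $A$. The log-loss, and the distinguishability by a family $F$ of $[0,1]$-valued functions, are
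$$L(q)=-\mathrm E_p\ln q(x\mid c),\qquad d_F(q)=\sup_{f\in F}\big(q(f)-p(f)\big).$$
When $F$ contains all such functions, $d_F(q)$ is the total variation distance $\mathrm{TV}(q,p)$. A learner may output a larger circuit than those it competes with.

**Telling data from noise is enough.** A *noise test* sees samples from an unknown generator of size $s$ and outputs one bit. It must accept the uniform distribution and reject distributions far from uniform. It returns no classifier and never has to face a trained model. Theorem 1 turns any polynomial-time noise test into a polynomial-time learner that reaches log-loss $H(p)+\epsilon$ on every $p$ with a generator of size $s$. Here $H$ is entropy, so this loss is optimal up to $\epsilon$.

**One model is best for both criteria.** Now let $p$ be arbitrary, and let $Q$ be any family of autoregressive models. Theorem 2 uses a weak distinguisher oracle of about the same power as $Q$ to find, in polynomial time, an autoregressive $q$ with
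$$L(q)\le \inf_{g\in Q}L(g)+O(\epsilon)\qquad\text{and}\qquad \mathrm{TV}(q,p)\le 2\inf_{g\in Q}\mathrm{TV}(g,p)+O(\epsilon).$$
No learner using polynomially many samples can improve the factor 2, whatever its running time [5, 8]. The same $q$ achieves a factor 2 in the Hellinger metric and in the Jensen–Shannon metric, whose square is the original GAN objective.

**Equivalence for circuits.** Theorem 3 shows that noise testing, supervised learning under samplable distributions, and learning generators are polynomial-time equivalent. Theorem 4 treats arbitrary prompted data. There, the following are equivalent: learning a deterministic next token, matching the log-loss of the best autoregressive circuit, and coming within a factor 2 of the best generator.

If one-way functions exist, none of these tasks is feasible for unrestricted circuits. Theorems 3 and 4 should therefore be read as completeness results. The reductions behind them use no unproved assumption, and Theorem 2 applies to each family $Q$ separately.

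**Contributions.** This paper gives:

- a reduction from learning arbitrary efficient generators to testing uniformity, which yields the converse of a theorem of Xiao [34];
- a polynomial-time reduction with the optimal guarantee against all whole-sequence distinguishers, and no sacrifice in likelihood; and
- an equivalence between likelihood training and adversarial training that covers misspecified data and generators with hidden randomness.

**Organization.** Section 2 reviews earlier work, and Section 3 illustrates the conflict between the two criteria. Section 4 learns from a noise test. Section 5 treats general families and arbitrary data. Section 6 proves the equivalences, and Section 7 discusses their limits.

## 2 Related Work

**Distinguishers and likelihood for text.** Cao and Vempala [7] extend [2] to windows of $k$ tokens. Their networks have polynomial size, but their running time is exponential in $k$. Rohatgi et al. [29] show that, under misspecification, next-token objectives over $Q$ lose a factor $\Omega(N)$ in squared Hellinger distance. For binary linear-softmax models, Jiang et al. [23] identify $\sqrt N$ as the best factor for efficient learners whose output lies in $Q$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Theorem 2 is consistent with these bounds, since it leaves $Q$ and assumes an oracle.

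**Learning generators.** Kearns et al. [24] introduced this problem. Naor [28] showed that, for particular families, learning to evaluate probabilities can be easier than learning to generate. Xiao [34] proved that learning all generators is at least as hard as PAC learning circuits under samplable distributions. We know of no earlier proof of the converse, and a recent survey [12] arranges these tasks in a hierarchy of decreasing strength. Hirahara and Nanashima [20] characterize the average-case problem, in which the target is itself efficiently sampled. Our results hold for every target. For supervised learning, equivalences with one-bit refutation tasks are due to Vadhan [32] and to Kothari and Livni [25].

**Pseudoentropy.** Section 4 builds on two cryptographic ideas. Repetition followed by hashing converts an entropy gap into a gap from uniformity [14, 17]. Hardness of prediction in KL divergence is dual to pseudoentropy, as shown by Vadhan and Zheng [33]. We use these ideas with sample access to an unknown source. One-way functions are the known obstacle to writing a generator autoregressively [4, 27], and Lemma 7 uses the familiar converse based on [22].

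**Density estimation.** Yatracos [35] obtained a factor 3 in total variation. Bousquet, Kane and Moran [5] obtained 2, by finding a distribution that is no farther than the data from any candidate. We aim at the same property. Its sample complexity was improved in [6], but the running time grows polynomially with the domain size [1], which here is $2^N$. Chan et al. [8] show that a factor below 2 requires a number of samples polynomial in the domain size, already for two-piece histograms.

**Boosting.** Our token update is the standard one from regularity and multicalibration [18, 31]. Passing from indistinguishability to a loss bound follows Gopalan et al. [16]. We also borrow mixture optimality from Li and Barron [26], capped weights from Impagliazzo [21], reweighting of a language model from Deng et al. [9], and rollouts from Yu et al. [36].

## 3 Illustration: a rare mode that misleads likelihood

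The following example is in the spirit of [29]. Take $N\ge4$. Let $p$ produce $1^N$ with probability $1/N$ and $0^N$ otherwise, and let $Q=\{g,g'\}$. The model $g$ has the correct first token and continues correctly after a 0, but it tosses fair coins after an initial 1. The model $g'$ tosses one fair coin and repeats it $N$ times.

Then $\mathrm{TV}(g,p)\le 1/N$, while $\mathrm{TV}(g',p)=1/2-1/N$. Yet $L(g)>\ln 2=L(g')$. Likelihood thus selects a model that is about $N/2$ times more distinguishable, and any model that is good by both criteria lies outside $Q$.

One could leave $Q$ by repeatedly reweighting texts according to a distinguisher. The weights may then grow exponentially, and so does the cost of rejection sampling. We will cap the weights. This is harmless if the base model $\nu$ already *covers* every $g\in Q$, meaning that $g/\nu$ is rarely large on the data.

To obtain coverage, observe that if it fails then the mixture $(1-\beta)\nu+\beta g$ has lower log-loss than $\nu$. The next-token probabilities of this mixture depend on $\nu$ only through two numbers, the probabilities of a prefix $y$ and of $y1$. We hand these numbers to the distinguisher. It can then detect the failure without containing a copy of $\nu$, so the model grows additively.

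## 4 Learning from a test for noise

We first fix notation used throughout. Let $0<\epsilon\le1/4$. Let $\tau\le 1/4$ be the largest power of two satisfying
$$8N\tau\ln(1/\tau)\le\epsilon. \tag{1}$$
Then $\tau\le\epsilon/8$, and $1/\tau$ is polynomial in $N/\epsilon$. Let $\mathrm{clip}$ be projection onto $[\tau,1-\tau]$. Write $\mathrm{logit}\,u=\ln\frac{u}{1-u}$, let $\sigma$ be its inverse, and put $R=\mathrm{logit}(1-\tau)\le\ln(1/\tau)$.

A random *context* is $\omega=(c,x_{<j})$, where $(c,x)\sim p$ and $j$ is uniform in $\{1,\dots,N\}$. Let $p_\omega$ and $q_\omega$ be the probabilities that the next token is 1 under the data and under a model. Flipping the true token with probability $\tau$ changes $p_\omega$ to
$$\tilde p_\omega=\tau+(1-2\tau)p_\omega\in[\tau,1-\tau].$$
Note that $|\tilde p_\omega-p_\omega|\le\tau$. With $\ell(u,b)=-b\ln u-(1-b)\ln(1-u)$, we have $L(q)=N\,\mathrm E\,\ell(q_\omega,x_j)$.

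**Lemma 1.** *Suppose $\psi$ maps contexts to $\{-1,0,1\}$ and $\mathrm E[(\tilde p_\omega-q_\omega)\psi(\omega)]\ge a>0$. The update $q_\omega\leftarrow\mathrm{clip}(q_\omega+a\psi(\omega))$ lowers $\mathrm E(\tilde p_\omega-q_\omega)^2$ by at least $a^2$. Hence at most $1/a^2$ such updates can occur in succession.*

*Proof.* Before clipping, the change is at most $-2a^2+a^2$. Clipping cannot move a number farther from $\tilde p_\omega$. The expected square lies in $[0,1]$. ∎

The *advantage* of $f$ on a pair of distributions $(P,P')$ is $P(f)-P'(f)$. A procedure with sample access to the pair is *$\gamma'$-successful* if, with probability at least $\gamma'$, it outputs a Boolean circuit of advantage at least $\gamma'$.

We amplify such a procedure into a routine FIND. It makes $\lceil\ln(2/\delta)/\gamma'\rceil$ calls and estimates each advantage to within $\gamma'/4$ on fresh samples. It returns a circuit whose estimate is at least $3\gamma'/4$, if there is one. Except with probability $\delta$, any returned circuit has advantage at least $\gamma'/2$, and a circuit is returned whenever the procedure is $\gamma'$-successful.

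Our algorithms make polynomially many such calls and estimates, and they halt if they exceed their stated time bounds. By Hoeffding's inequality and a union bound, all calls and estimates are correct with probability $9/10$ at polynomial cost. The analyses assume this event.

We also need the usual hybrid argument.

**Observation 1.** *A randomized test with advantage at least $\kappa$ on $(P^K,P'^K)$ gives a $\frac{\kappa}{2K}$-successful procedure for $(P,P')$.*

Indeed, choose a position uniformly, fill the earlier positions from $P$ and the later ones from $P'$, and fix the test's coins. By telescoping, the resulting function of one position has expected advantage at least $\kappa/K$. Its advantage is at most 1, so it is at least $\kappa/2K$ with probability at least $\kappa/2K$.

Formally, a *noise test* receives $N$, $s$ and samples from a distribution on $\{0,1\}^N$, and it runs in time $\mathrm{poly}(N,s)$. It accepts the uniform distribution with probability at least $2/3$. It rejects with probability at least $2/3$ if the distribution has a generator of size $s$ and is at total variation distance at least $1/2$ from uniform.

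**Lemma 2.** *Suppose a noise test exists. For every $S$ and $\gamma\in(0,1)$ there is a procedure, running in time $\mathrm{poly}(S,1/\gamma)$, that is $1/\mathrm{poly}(S,1/\gamma)$-successful on every pair $(D,D')$ over $\{0,1\}^S$ such that:*

1. *$D$ has a generator of size $S$;*
2. *all nonzero probabilities under $D$ and $D'$ are at least $2^{-S}$; and*
3. *the entropy of $D'$ exceeds that of $D$ by at least $\gamma$ bits.*

Nothing is assumed about the complexity of $D'$. This is what allows one fixed test to keep beating a growing model.

*Proof.* Measure entropy in bits in this proof. For an integer $k\ge2/\gamma$ chosen below, let
$$v=\lceil kH(D)+k\gamma/2\rceil\le kS,\qquad \zeta=\exp\big(-k\gamma^2/(32S^2)\big).$$
Given a concatenation $z$ of $k$ samples, draw a uniform $v\times kS$ binary matrix $B$ and form $(B,Bz)$, with arithmetic modulo 2. Call its distribution $E$ when the samples come from $D$, and $E'$ when they come from $D'$.

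The negative log-probability of one sample lies in $[0,S]$. By Hoeffding's inequality, $D^k$ puts mass at least $1-\zeta$ on a set of at most $2^{kH(D)+k\gamma/8}$ strings. Thus $E$ puts mass at least $1-\zeta$ on a set of uniform measure at most $2^{-3k\gamma/8}$. Moreover, $E$ has a generator of size $\mathrm{poly}(k,S)$.

Similarly, once $\zeta\le1/2$, the distribution $D'^k$ is within $\zeta$ of one with min-entropy at least
$$kH(D')-k\gamma/8-1\ \ge\ v+3k\gamma/8-2 .$$
The leftover hash lemma [17] says that $(B,Bz)$ is within $2^{-\Delta/2}$ of uniform when $z$ has min-entropy at least $v+\Delta$. So $E'$ is within $\zeta'=\zeta+2^{1-3k\gamma/16}$ of uniform.

Let $m=\mathrm{poly}(k,S)$ bound the number of samples used by the noise test at the size parameter of $E$. Since $\zeta'$ decays exponentially in $k\gamma^2/S^2$, some $k=\mathrm{poly}(S,1/\gamma)$ gives $\zeta'\le1/(100m)$. The test then rejects $E$ with probability at least $2/3$, and rejects $E'$ with probability at most $1/3+1/100$.

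We have obtained a test with advantage at least $0.3$ on $(D^{km},D'^{km})$. The procedure guesses $v$ uniformly from $\{1,\dots,kS\}$ and applies Observation 1. It is $1/(7k^2mS)$-successful. ∎

**Theorem 1.** *Given a noise test, there is an algorithm with the following guarantee. From samples of any $p$ on $\{0,1\}^N$ with a generator of size $s$, in time $\mathrm{poly}(N,s,1/\epsilon)$ and with probability at least $9/10$, it outputs an autoregressive circuit $q$ with*
$$D_{\mathrm{KL}}(p\,\|\,q)=L(q)-H(p)\le\epsilon .$$

*Proof.* Let $D$ be the distribution of $(\omega,b)$ with $b\sim\mathrm{Bernoulli}(\tilde p_\omega)$. Define $D_q$ in the same way from $q_\omega\in[\tau,1-\tau]$. Both can be sampled using one text from $p$. Their nonzero probabilities are at least $2^{-s}\tau/N$. The first two conditions of Lemma 2 therefore hold for some $S=\mathrm{poly}(N,s,\log(1/\tau))$ that does not depend on $q$.

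Apply that lemma with $\gamma=\tau$, and call the resulting success parameter $\gamma'$. Let $a$ be the largest power of two that is at most $\min(\gamma',\tau)/2$. Start from $q_\omega=1/2$ and repeat the following.

1. For every multiple $u$ of $a$ in $[0,1]$, estimate $\mathrm E[(\tilde p_\omega-q_\omega)\mathbf 1[q_\omega>u]]$ to within $\tau/4$. If an estimate has absolute value at least $3\tau/4$, update by Lemma 1 with the corresponding $\psi=\pm\mathbf 1[q_\omega>u]$.
2. Otherwise run FIND on $(D,D_q)$. If it returns $f$, update with $\psi(\omega)=f(\omega,1)-f(\omega,0)$. If it returns nothing, output $q$.

In the second case, $\mathrm E[(\tilde p_\omega-q_\omega)\psi(\omega)]$ equals the advantage of $f$. Every update thus meets the hypothesis of Lemma 1, so there are at most $1/a^2$ updates. The model is evaluated by replaying them in order, and each adds a circuit of fixed polynomial size. This proves the time bound.

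Every $q_\omega$ is a multiple of $a$. At termination we therefore have
$$\big|\mathrm E[(\tilde p_\omega-q_\omega)\mathbf 1[q_\omega>u]]\big|\le\tau$$
for all real $u$, including $u=0$. Since $\mathrm{logit}\,q_\omega=\int_{-R}^{R}\big(\mathbf 1[q_\omega>\sigma(\theta)]-\tfrac12\big)d\theta$, it follows that
$$\mathrm E[(q_\omega-p_\omega)\,\mathrm{logit}\,q_\omega]\le 3R\tau+R\tau .$$

Let $h$ be binary entropy in nats. Because FIND returned nothing, the third condition of Lemma 2 fails. Hence
$$\mathrm E\,h(q_\omega)\le\mathrm E\,h(\tilde p_\omega)+\tau\le \mathrm E\,h(p_\omega)+h(\tau)+\tau ,$$
where the last step uses that the flipped token is a function of the true token and the flip.

Finally, $\mathrm E\,\ell(q_\omega,x_j)=\mathrm E\,h(q_\omega)+\mathrm E[(q_\omega-p_\omega)\,\mathrm{logit}\,q_\omega]$ and $H(p)=N\,\mathrm E\,h(p_\omega)$. Using $h(\tau)\le\tau(1+\ln(1/\tau))$ and (1),
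$$L(q)-H(p)\le N\big(4R\tau+h(\tau)+\tau\big)\le\epsilon. \qquad ∎$$

The reduction works instance by instance. To learn a particular $p$, the test only needs to accept uniform noise and to reject the one hashed distribution $E$ built from $p$.

## 5 Optimal likelihood and distinguishability for general $Q$

We now allow prompts and arbitrary $p$. Let $Q$ be a nonempty family of autoregressive models.

Our distinguishers read either a blank symbol $\bot$ or a *record* $z=(c,y,y',r,r')$, consisting of a prompt, two prefixes and two rational numbers. The family $F_Q$ consists of the functions that vanish on $\bot$ and otherwise have the form
$$\mathbf 1\big[a_1\,g(y\mid c)+a_2\,g(y'\mid c)+a_3r+a_4r'>0\big],\qquad g\in Q,\quad a_1,\dots,a_4\in\mathbb R .$$
Such a function evaluates one model from $Q$ and applies one threshold.

A *$(\gamma,\gamma')$-oracle* is a procedure that is $\gamma'$-successful on $(P,P')$ whenever some $f\in F_Q$ has $|P(f)-P'(f)|\ge\gamma$. Its output need not belong to $F_Q$, and $\gamma'$ may be much smaller than $\gamma$. Let $T_d$ bound its running time and output size on our records. We set the parameters as follows:

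- $M$ is the least power of two that is at least $2/\epsilon^2$;
- $\gamma=\min(\tau,\epsilon^2/M)$;
- $a$ is the largest power of two that is at most $\min(\gamma',\tau)/2$.

**Covering.** The first phase builds a base model $\nu$, starting from $\nu_\omega=1/2$. For a context $\omega=(c,y)$, form the record
$$z(\omega)=\big(c,\ y,\ y1,\ \nu(y\mid c),\ \nu(y1\mid c)\big).$$
The distribution $P_1$ draws a context and outputs its record with probability $\tilde p_\omega$, and $\bot$ otherwise. It is sampled by looking at the flipped true token. The distribution $P_1'$ does the same with probability $\nu_\omega$. While FIND returns a circuit $f$, we update $\nu$ by Lemma 1 with $\psi(\omega)=f(z(\omega))-f(\bot)$.

**Lemma 3.** *This phase makes at most $1/a^2$ updates, and $\nu$ can be evaluated and sampled in polynomial time. At termination, every $g\in Q$ satisfies*
$$L(\nu)\le L(g)+\epsilon\qquad\text{and}\qquad p\big(\{g>2\nu/\epsilon\}\big)\le3\epsilon .$$

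*Proof.* The advantage of $f$ is $\mathrm E[(\tilde p_\omega-\nu_\omega)\psi(\omega)]$, so Lemma 1 bounds the number of updates. To evaluate $\nu$ on a text, compute the conditional probabilities at all of its prefixes for each successive version of the model. One version is obtained from the previous one by $O(N)$ evaluations of a returned circuit and exact arithmetic. Sampling proceeds token by token.

Fix $g\in Q$ and $\beta\in[0,1]$, and let $\pi=(1-\beta)\nu+\beta g$ be the mixture of distributions over texts. We claim that
$$L(\nu)\le L(\pi)+\epsilon. \tag{2}$$
We may assume that $L(\pi)$ is finite. The event $\pi_\omega>u$ says that $\pi(y1\mid c)-u\,\pi(y\mid c)>0$, so its indicator belongs to $F_Q$. The same holds for $\nu_\omega>u$. At termination, both have advantage less than $\gamma\le\tau$ in absolute value.

Let $\bar\pi_\omega=\mathrm{clip}(\pi_\omega)$, and put
$$\Delta_\omega=\mathrm{logit}\,\nu_\omega-\mathrm{logit}\,\bar\pi_\omega=\int_{-R}^R\big(\mathbf 1[\nu_\omega>\sigma(\theta)]-\mathbf 1[\pi_\omega>\sigma(\theta)]\big)\,d\theta .$$
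Then $\mathrm E[(\nu_\omega-\tilde p_\omega)\Delta_\omega]\le4R\tau$ and $|\Delta_\omega|\le2R$. The loss $\ell(u,b)$ is convex in $\mathrm{logit}\,u$, with derivative $u-b$. Therefore
$$\mathrm E\big[\ell(\nu_\omega,x_j)-\ell(\bar\pi_\omega,x_j)\big]\le\mathrm E[(\nu_\omega-p_\omega)\Delta_\omega]\le6R\tau .$$
Clipping raises a token's loss by at most $-\ln(1-\tau)\le2\tau$. Multiplying by $N$ and using (1) proves (2).

Taking $\beta=1$ gives the first conclusion. Taking $\beta=\epsilon$ gives
$$\mathrm E_p\ln(1-\epsilon+\epsilon g/\nu)\le\epsilon.$$
The integrand is always at least $\ln(1-\epsilon)\ge-2\epsilon$. Where $g>2\nu/\epsilon$, it exceeds $\ln(1-\epsilon)$ by at least $\ln 3>1$. This gives the second conclusion. ∎

**Reweighting.** The second phase freezes $\nu$ and learns a positive weight $w(c,x)$, starting from $w=1$. Write
$$\mu=\nu w,\qquad Z(c)=\sum_x\mu(x\mid c),\qquad U=\{(c,x):w(c,x)\le M\}.$$
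The measure $\mu$ is allowed to have mass less than 1. The record of a text is $z(c,x)=(c,x,x,\mu(x\mid c),\nu(x\mid c))$.

The distribution $P_2$ draws $(c,x)\sim p$ and, if the pair is in $U$, outputs its record with probability $1/M$. The distribution $P_2'$ draws $(c,x)\sim\nu$ and, if the pair is in $U$, outputs its record with probability $w/M$. In all other cases they output $\bot$. While FIND returns a circuit $f$, we perform two steps.

1. Multiply $w$ by $(1+a)^{\psi}$, where $\psi=\mathbf 1_U\cdot(f(z)-f(\bot))$.
2. Compute an estimate $\hat Z(c)$ of the new $Z(c)$, accurate to within $\epsilon$. Divide $w(c,\cdot)$ by the largest integer power of $1+a$ that is at most $\max(1,\hat Z(c)-\epsilon)$.

Weights increase only on $U$, so $w\le2M$ always. To define $\hat Z$, we draw $K$ fresh coin strings for sampling $\nu$ and store them in the model. On prompt $c$, the estimate is the average weight of the $K$ resulting texts. For $K=O(M^2(n+\log(1/\delta))/\epsilon^2)$, Hoeffding's inequality and a union bound make it accurate on all prompts, except with probability $\delta$.

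**Lemma 4.** *This phase makes $O(\log(M)/a^2)$ updates, and $w$ can be evaluated in polynomial time. At termination, $Z(c)\le1+4\epsilon$ for all $c$, and*
$$\big|p(\mathbf 1_Uf(z))-\mu(\mathbf 1_Uf(z))\big|\le\epsilon^2\qquad\text{for all }f\in F_Q. \tag{3}$$

*Proof.* Before step 2 we have $Z\le(1+2\epsilon)\max(1,\hat Z-\epsilon)$. After it, therefore, $Z\le(1+a)(1+2\epsilon)\le1+4\epsilon\le2$.

Consider the potential
$$\Phi(w)=\mathrm E_c Z(c)-\mathrm E_p\ln w .$$
It starts at 1 and is never below $-\ln(2M)$.

The advantage of $f$ on $(P_2,P_2')$ is $(p(\psi)-\mu(\psi))/M$. A returned circuit thus has $p(\psi)-\mu(\psi)\ge Ma\ge4a$. Put $\alpha=\ln(1+a)\in[a/2,a]$. Using $e^u\le1+u+u^2$ for $|u|\le1$, step 1 changes $\Phi$ by
$$\mu(e^{\alpha\psi}-1)-\alpha\,p(\psi)\ \le\ \alpha\big(\mu(\psi)-p(\psi)\big)+2\alpha^2\ \le\ -a^2/2 .$$
In step 2 the divisor $r$ lies in $[1,\max(1,Z)]$. The change in a prompt's contribution to $\Phi$ is $Z/r-Z+\ln r$. This is zero at $r=1$ and nonincreasing on $[1,Z]$, so step 2 cannot raise $\Phi$. The bound on the number of updates follows. At termination every $f\in F_Q$ has absolute advantage below $\gamma\le\epsilon^2/M$, which is (3).

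It remains to evaluate $w$ after $T$ updates. The divisors depend only on the prompt. Given the first $t$ divisors, the weight of any text after $t$ updates is obtained by replaying $t$ returned circuits. We can therefore compute the divisors in order, using $O(KT^2)$ circuit evaluations in total, and then evaluate the desired text. Each weight is a power of $1+a$ with a polynomially bounded exponent. Hence all numbers and records have length $\mathrm{poly}(n,N,1/\epsilon,1/\gamma')$. ∎

**Returning to tokens.** Since $w+\epsilon$ is bounded above and below, one round of rollouts converts the reweighted model to autoregressive form.

**Lemma 5.** *In polynomial time, except with probability $\delta$, one can construct an autoregressive circuit $q$ with $q\ge e^{-6\epsilon}\nu\,(w+\epsilon)$ at every prompt and text.*

Appendix A contains the proof. We can now assemble the reduction.

> **Algorithm 1: Cover, then reweight.**
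>
> **Input:** samples from $p$, a $(\gamma,\gamma')$-oracle, accuracy $\epsilon$.
>
> 1. Set $\nu_\omega\leftarrow1/2$. While FIND$(P_1,P_1')$ returns a circuit, update $\nu$.
> 2. Set $w\leftarrow1$. While FIND$(P_2,P_2')$ returns a circuit, update and rescale $w$.
> 3. **Output** the autoregressive circuit $q$ of Lemma 5.

To treat several adversarial objectives at once, define the *overlap*
$$O_\lambda(g,q)=\sum_{c,x}\min\{g(c,x),\lambda q(c,x)\}.$$
For distributions, $\mathrm{TV}(g,q)=1-O_1(g,q)$.

**Theorem 2.** *For every $p$, Algorithm 1 runs in time $\mathrm{poly}(n,N,1/\epsilon,1/\gamma',T_d)$. With probability at least $9/10$, its output satisfies the following for all $g\in Q$ simultaneously.*

1. *$L(q)\le L(g)+9\epsilon$.*
2. *$\mathrm{TV}(q,g)\le g(A_g)-p(A_g)+10\epsilon$, where $A_g=\{g>\mu\}$.*
3. *$O_\lambda(g,q)\ge O_\lambda(g,p)-6\epsilon(1+\lambda)$ for every $\lambda>0$.*

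*Consequently, $d_F(q)\le2d_F(g)+10\epsilon$ for every $F$ containing the indicator of $A_g$. In particular,*
$$\mathrm{TV}(q,p)\le2\,\mathrm{TV}(g,p)+10\epsilon .$$

Membership in $A_g$ is decided by evaluating $g$ and a polynomial-size circuit. Part 2 thus says that if any model in $Q$ fools efficient distinguishers, then $q$ is statistically close to that model.

*Proof.* The running time follows from Lemmas 3–5.

For part 1, write
$$\frac1{w+\epsilon}=\int_0^{1/\epsilon}\mathbf 1\big[\nu-u(\mu+\epsilon\nu)>0\big]\,du .$$
Each indicator belongs to $F_Q$. Apply (3) on $U$, and use $w>M$ outside $U$, to obtain
$$\mathrm E_p\frac1{w+\epsilon}\ \le\ \mathrm E_\nu\frac{w}{w+\epsilon}+\epsilon+\frac1M\ \le\ 1+2\epsilon .$$
By Jensen's inequality, $-\mathrm E_p\ln(w+\epsilon)\le2\epsilon$. Lemmas 5 and 3 now give $L(q)\le L(\nu)+8\epsilon\le L(g)+9\epsilon$.

Next let $\lambda\ge\epsilon$ and $A=\{g>\lambda\mu\}$. On $A\setminus U$ we have $g>\lambda M\nu\ge2\nu/\epsilon$. Lemma 3 therefore gives $p(A\setminus U)\le3\epsilon$. Together with (3), this yields $p(A)\le\mu(A)+4\epsilon$.

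Since $q\ge e^{-6\epsilon}\mu$ and overlaps with $g$ are at most 1,
$$
\begin{aligned}
O_\lambda(g,q)&\ge O_\lambda(g,\mu)-6\epsilon\\
&=1-g(A)+\lambda\mu(A)-6\epsilon\\
&\ge1-g(A)+\lambda p(A)-6\epsilon-4\lambda\epsilon .
\end{aligned}
$$
Setting $\lambda=1$ proves part 2. Because $1-g(A)+\lambda p(A)\ge O_\lambda(g,p)$, part 3 follows for $\lambda\ge\epsilon$. For smaller $\lambda$ it is immediate from $O_\lambda(g,p)\le\lambda$. The last assertions follow from $d_F(q)\le d_F(g)+\mathrm{TV}(q,g)$. ∎

**Other adversarial objectives.** Squared Hellinger distance and Jensen–Shannon divergence both have the form $\sum q\,\phi(g/q)$. Their respective functions satisfy $\phi''(\lambda)=\frac12\lambda^{-3/2}$ and $\phi''(\lambda)=\frac1{2\lambda(1+\lambda)}\le\frac12\lambda^{-3/2}$. In both cases,
$$\phi(u)=\phi(0)+u\,\phi'(\infty)-\int_0^\infty\min(u,\lambda)\,\phi''(\lambda)\,d\lambda .$$
The divergence is therefore a constant minus $\int_0^\infty O_\lambda(g,q)\phi''(\lambda)\,d\lambda$. By part 3, the divergence between $g$ and $q$ exceeds that between $g$ and $p$ by at most
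$$\int_0^\infty\min\{1,\lambda,6\epsilon(1+\lambda)\}\,\tfrac12\lambda^{-3/2}\,d\lambda=O(\sqrt\epsilon).$$
The square root of either divergence is a metric (see [10] for Jensen–Shannon). In both metrics, then, $\mathrm{dist}(q,p)\le2\,\mathrm{dist}(g,p)+O(\epsilon^{1/4})$.

**Finite families.** If $Q$ is an explicit list of circuits, no oracle needs to be assumed. The family $F_Q$ is a union of $|Q|$ classes of halfspaces in four dimensions. Maximizing empirical advantage over it takes polynomial time, and uniform convergence makes this a $(\gamma,\gamma/2)$-oracle. The optimal factor 2 is thus attained in time polynomial in $n$, $N$, $1/\epsilon$ and the total size of the list.

## 6 Equivalence for polynomial-size circuits

Circuits are *PAC learnable* if the following holds for every input distribution and every circuit $C$ of size $s$. From examples labeled by $C$, an algorithm finds a circuit of error at most $\epsilon$, with probability $9/10$ and in time polynomial in the input length, $s$ and $1/\epsilon$. In the language of text, this is learning one noiseless next token. Learnability *under samplable distributions* asks for this only when the input distribution also has a generator of size $s$.

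A weak distinguisher usually misclassifies many examples, so a noiseless learner cannot be applied to it directly. Grouping the examples removes the noise, as in the direct product step of polarization [30].

**Lemma 6.** *Suppose circuits are PAC learnable. There is a $\mathrm{poly}(S,1/\gamma)$-time procedure that is $\Omega(\gamma^2/\log(S/\gamma))$-successful on every pair $(P,P')$ over $\{0,1\}^S$ on which some circuit of size $S$ has absolute advantage at least $\gamma$. If $P$ and $P'$ have generators of size $S$, learnability under samplable distributions suffices.*

*Proof.* Let $f^*$ be such a circuit, complemented if necessary so that its advantage is positive. Form an example by tossing a fair label $b$ and drawing $k$ samples, from $P$ if $b=1$ and from $P'$ if $b=0$.

Let $C$ compare the average of $f^*$ on these samples with $(P(f^*)+P'(f^*))/2$. This circuit has size $\mathrm{poly}(k,S)$. By Hoeffding's inequality, it disagrees with $b$ with probability at most $e^{-k\gamma^2/2}$.

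The learner needs $m=\mathrm{poly}(k,S)$ examples to reach error $1/10$. Choose $k=O(\gamma^{-2}\log(S/\gamma))$ so that $me^{-k\gamma^2/2}\le1/100$. Except with probability $1/100$, all training labels agree with $C$. With probability at least $0.89$, the learned circuit therefore predicts $b$ with accuracy at least $0.89$. It then has advantage at least $0.78$ on $(P^k,P'^k)$, and Observation 1 makes the whole procedure $1/(3k)$-successful.

If $P$ and $P'$ have generators of size $S$, the examples have a generator of size $\mathrm{poly}(k,S)$. ∎

To reach generators with hidden randomness we use a known consequence of the uniform, black-box reductions in [13, 17, 22]. See [3, 34] for its use with the circuit as auxiliary input.

**Fact (universal inversion).** *Suppose that for every constant $e$ there is a probabilistic polynomial-time oracle algorithm with the following behavior for all large $k$. It accepts every function $\{0,1\}^k\to\{0,1\}^k$ of circuit size $k^e$ with probability at least $1/2$, and it accepts a random function with probability at most $1/4$. Then there is a randomized algorithm $I$, running in time $\mathrm{poly}(|C|,1/\xi)$, such that for every circuit $C$, every $\xi>0$ and uniform $\rho$,*
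$$\mathrm{TV}\Big(\big(\rho,\,C(\rho)\big),\ \big(I(C,\xi,C(\rho)),\,C(\rho)\big)\Big)\le\xi .$$

A PAC learner for the uniform distribution supplies the hypothesis: learn the first output bit and check the prediction on fresh inputs. So does an algorithm that learns all generators in total variation. Train it on random input–output pairs of the function, generate one pair, and accept if its input is new and its output is correct.

**Lemma 7.** *Given universal inversion, a generator $g$ of size $s$ can be converted into an autoregressive circuit $\hat g$ with $D_{\mathrm{KL}}(g(\cdot\mid c)\,\|\,\hat g(\cdot\mid c))\le\epsilon$ for every prompt $c$. The conversion takes time $\mathrm{poly}(n,N,s,1/\epsilon)$ and succeeds with probability at least $0.99$.*

Appendix B contains the proof. By Pinsker's inequality, the same statement holds for total variation.

**Theorem 3.** *The following are equivalent.*

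- *(a) A noise test exists.*
- *(b) Circuits are PAC learnable under samplable distributions.*
- *(c) From samples of any $p$ with a generator of size $s$, one can find a generator $q$ with $\mathrm{TV}(q,p)\le\epsilon$.*
- *(d) From samples of any $p$ with a generator of size $s$, one can find an autoregressive circuit $q$ with $D_{\mathrm{KL}}(p\,\|\,q)\le\epsilon$.*

*In (c) and (d) there are no prompts, the time is $\mathrm{poly}(N,s,1/\epsilon)$, and the success probability is $9/10$.*

*Proof.* Theorem 1 gives (a)⇒(d), and Pinsker's inequality gives (d)⇒(c).

For (d)⇒(b), learn the distribution of $(x,C(x))$ and predict the label that $q$ considers more likely. By the chain rule, the label's expected log-loss is at most $\epsilon$. Each mistake costs at least $\ln2$, so the error is at most $\epsilon/\ln2$.

For (b)⇒(a), let $\mathcal U$ be the uniform distribution, and suppose $\mathrm{TV}(p,\mathcal U)\ge1/2$. By the Fact and Lemma 7, some autoregressive circuit $\hat g$ of size $\mathrm{poly}(N,s)$ is within $1/8$ of $p$. The test $\mathbf 1[\hat g(x)>2^{-N}]$ has advantage at least $3/8$ on $(\hat g,\mathcal U)$, and hence at least $1/4$ on $(p,\mathcal U)$. Run FIND with the procedure of Lemma 6, and reject if it returns a circuit. When $p=\mathcal U$, no circuit has positive advantage, so we accept.

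For (c)⇒(a), learn a generator within $1/20$ of $p$. Use the Fact and Lemma 7 to convert it into an autoregressive $\hat g$ within a further $1/20$. By sampling, estimate
$$\mathrm{TV}(\hat g,\mathcal U)=\mathrm E_{x\sim\hat g}\max\{0,\,1-2^{-N}/\hat g(x)\}$$
to within $1/20$. The estimate is at most $3/20$ in the uniform case and at least $7/20$ in the far case. ∎

Condition (b) is known to hold if $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$ [11, 19]. Theorem 3 therefore shows that if NP is easy on average in this sense, then *every* efficient generator can be learned in polynomial time.

Our last theorem removes all assumptions on the data.

**Theorem 4.** *The following are equivalent.*

- *(a) Circuits are PAC learnable.*
- *(b) (Likelihood training.) From samples of any $p$, one can find an autoregressive circuit $q$ with $L(q)\le L(g)+\epsilon$ for every autoregressive circuit $g$ of size $s$.*
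- *(c) (Adversarial training.) From samples of any $p$, one can find a generator $q$ with $\mathrm{TV}(q,p)\le2\,\mathrm{TV}(g,p)+\epsilon$ for every generator $g$ of size $s$.*

*In (b) and (c) prompts are allowed, the time is $\mathrm{poly}(n,N,s,1/\epsilon)$, and the success probability is $9/10$.*

*When these conditions hold, a single autoregressive $q$ meets both guarantees. It also satisfies $d_F(q)\le2d_F(g)+\epsilon$ for every generator $g$ of size $s$ and every $F$ that contains all circuits of a sufficiently large size $\mathrm{poly}(n,N,s,1/\epsilon)$.*

*Proof.* Assume (a), and put $\Lambda=n+N+s+1/\epsilon$. By the Fact and Lemma 7, there is $s'=\mathrm{poly}(\Lambda)$ with $s'\ge s$ such that every generator of size $s$ is within total variation $\epsilon$ of an autoregressive circuit of size $s'$. Let $Q$ consist of all autoregressive circuits of size $s'$.

We construct the oracle for $F_Q$. On the records of Algorithm 1, a member of $F_Q$ is a threshold function of four rationals of length $\mathrm{poly}(\Lambda,1/\gamma')$. Its real coefficients can be replaced by rationals of polynomial length without changing its values, since they solve a finite system of linear inequalities in four variables. The function thus has a circuit of size $S=\mathrm{poly}(\Lambda,1/\gamma')$.

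As $1/\gamma=\mathrm{poly}(\Lambda)$, Lemma 6 gives success parameter $\Omega(\gamma^2/\log(\Lambda/\gamma'))$. This is at least $\gamma'$ when $\gamma'=\gamma^2/(C_0\Lambda)$ for a sufficiently large constant $C_0$. So a $(\gamma,\gamma')$-oracle exists with both $1/\gamma'$ and $T_d$ polynomial in $\Lambda$.

Part 1 of Theorem 2 now gives (b). For a generator $g$ of size $s$, choose $\hat g\in Q$ within $\epsilon$ of it. Part 2 gives
$$\mathrm{TV}(q,g)\le \hat g(A_{\hat g})-p(A_{\hat g})+11\epsilon\le g(A_{\hat g})-p(A_{\hat g})+12\epsilon .$$
The set $A_{\hat g}$ has a circuit of size $\mathrm{poly}(\Lambda)$. The triangle inequality gives (c) and the statement about $d_F$. In each case we rescale $\epsilon$ by a constant.

Conversely, take $N=1$, let the prompt be an example, and let the text be its label under a circuit. The best model has zero loss and zero distance. Under either (b) or (c), a sample from $q$ gives the wrong label with probability at most $\epsilon$. Fixing its coins at random several times and validating gives a PAC learner. ∎

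## 7 Discussion and conclusions

The thesis of [2] holds well beyond next-token distinguishers. When the data come from an efficient source, the ability to notice that a sample is not noise already yields optimal log-loss. When the data are arbitrary, the conflict between likelihood and distinguishability disappears after a polynomial enlargement of the model, apart from a factor 2 that no method can avoid. For general circuits, an ideal adversarial trainer can be replaced by polynomially many calls to a noiseless next-token learner.

These results have limits. The polynomials are large, and the output generally lies outside $Q$. Under misspecification, the log-loss guarantee is against autoregressive competitors only. The passage to hidden randomness in Theorem 4 uses learnability of all circuits. It cannot be expected for each family separately, because one-way functions give generators with no efficient autoregressive approximation [4]. Finally, we use independent texts, and we leave open whether a noise test suffices to extrapolate a single long sequence.

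## Broader Impact

This is a theoretical study and it introduces no deployed system. Its reductions suggest that progress in detecting synthetic data and progress in producing it are hard to separate, which may be relevant to those who release detectors. They do not show that any particular detector can be exploited at practical cost.

## A Proof of Lemma 5

Let $q^*=\nu\,(w+\epsilon)/(Z+\epsilon)$, which is a distribution for each prompt. Lemma 4 gives $q^*\ge e^{-5\epsilon}\nu\,(w+\epsilon)$. Define
$$V(c,y)=\mathrm E_\nu\big[w(c,x)+\epsilon\ \big|\ c,\ x\text{ begins with }y\big]\in[\epsilon,3M].$$
The next-token probabilities of $q^*$ satisfy
$$q^*(b\mid c,y)\propto\nu(b\mid c,y)\,V(c,yb).$$

Store $K'$ independent coin strings for completing a prefix under $\nu$. Let $\hat V(c,y)$ be the average of $w+\epsilon$ over the resulting completions. There are fewer than $2^{n+N+1}$ pairs $(c,y)$. By Hoeffding's inequality, for
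$$K'=O\big(M^2N^2\epsilon^{-4}(n+N+\log(1/\delta))\big),$$
all these averages are within $\epsilon^2/(8N)$ of their means, except with probability $\delta$. In that event $|\ln(\hat V/V)|\le\epsilon/(4N)$ everywhere.

Replacing $V$ by $\hat V$ and normalizing changes the logarithm of each next-token probability by at most $\epsilon/(2N)$. These probabilities are $\Omega(\tau\epsilon/M)$. Rounding them to $O(\log(NM/(\tau\epsilon)))$ bits therefore changes their logarithms by at most another $\epsilon/(2N)$. Multiplying over $N$ tokens, the resulting circuit satisfies $q\ge e^{-\epsilon}q^*$. It makes $2K'$ rollouts of $\nu$ and evaluations of $w$ per token, so it has polynomial size. ∎

## B Proof of Lemma 7

Let $G(c,\rho)$ be the circuit for $g$. Take $\tau$ from (1) and set $\xi=\tau^2$. For a prompt $c$ and a position $j$, let $C_{c,j}(\rho)$ be the first $j-1$ bits of $G(c,\rho)$.

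On a context $\omega=(c,y)$ with $|y|=j-1$, compute $\rho'=I(C_{c,j},\xi,y)$ and output bit $j$ of $G(c,\rho')$. Let $\pi_\omega$ be the probability that this bit is 1. Applying a function cannot increase total variation, so for every $c$ and $j$,
$$\mathrm E_{y\sim g(\cdot\mid c)}\,|\pi_\omega-g_\omega|\le\xi .$$

Run this experiment with $K''=O((n+N)/\xi^2)$ stored independent coin strings, where $K''$ is a power of two. Let $\hat\pi_\omega$ be the frequency of 1. By Hoeffding's inequality and a union bound, with probability at least $0.99$ we have $|\hat\pi_\omega-\pi_\omega|\le\xi$ for all contexts. Define $\hat g_\omega=\mathrm{clip}(\hat\pi_\omega)$.

Put $e_\omega=|\hat\pi_\omega-g_\omega|\le1$. Its mean is at most $2\tau^2$ for each $c$ and $j$, and $|\hat g_\omega-g_\omega|\le e_\omega+\tau$. Bounding KL divergence by $\chi^2$ divergence gives
$$D_{\mathrm{KL}}\big(\mathrm{Bernoulli}(g_\omega)\,\|\,\mathrm{Bernoulli}(\hat g_\omega)\big)\le\frac{(g_\omega-\hat g_\omega)^2}{\hat g_\omega(1-\hat g_\omega)}\le\frac{4e_\omega+4\tau^2}{\tau}.$$
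The right side has mean at most $12\tau$. By the chain rule, the divergence between the two distributions over texts is at most $12N\tau$ for every prompt. Since $\tau\le1/32$, (1) shows that this is at most $\epsilon$. ∎
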